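# Stochastic Feedback Graphs in Finite Time: Spiders and a Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic online learning with a feedback graph, the optimal regret is asymptotically of order $c^*\ln T$, where $c^*$ is the value of a covering program. Marinov, Mohri and Zimmert showed that this rate can be out of reach at realistic horizons. They introduced a finite-time complexity $d^*$ and asked on which graphs the finite-time and asymptotic rates agree. We answer this question for $d^*$ with a single graph parameter, the *spider number* $s$. The worst-case ratio of $d^*$ to $B=c^*+1/\Delta_{\min}$ lies between $\sqrt s/3$ and $64s+32$, so it is bounded exactly when two types of induced subgraph are excluded. We also determine how close an algorithm can come to $B$ in the worst case over graphs with $K$ vertices. We give an efficient algorithm with regret $O(c^*\ln T)+\widetilde O(K^{1/4}B)$ and prove that the exponent $1/4$ is optimal. Both bounds extend to a tight trade-off between competing with $B$ and competing with $d^*$.

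## 1 Introduction

A player repeatedly chooses one of $K$ arms and collects a random reward with an unknown mean. A *feedback graph* (Mannor and Shamir, 2011) describes what she learns: playing an arm reveals a sample from that arm and from each of its neighbors. Her regret is the expected reward she loses by not always playing the best arm.

When the horizon $T$ tends to infinity, the problem is well understood. An arm whose mean is $\Delta_i$ below the best must be observed about $\Delta_i^{-2}\ln T$ times. The cheapest way to arrange these observations costs about $c^*\ln T$, where $c^*$ is the value of a linear program, and this rate is attainable (Graves and Lai, 1997; Wu et al., 2015). Finite-time guarantees in terms of clique covers and dominating sets were given by Caron et al. (2012) and Buccapatnam et al. (2014).

Even with full feedback, where $c^*=0$, the player must pay about $1/\Delta_{\min}$ to separate the two best arms. The natural finite-time target is therefore $B=c^*+1/\Delta_{\min}$, up to logarithmic factors. This target is met for bandits and for full feedback. Marinov et al. (2022a) showed that on other graphs every algorithm misses it by a factor $\Omega(K^{1/8})$ on some instance. They proposed a different complexity measure, $d^*$, and an algorithm that attains it up to logarithmic factors. In a COLT open problem (Marinov et al., 2022b), they asked what the optimal finite-time regret is, and on which graphs it is bounded by the asymptotic rate.

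One example explains the difficulty. The best arm has $n$ neighbors, which we call knees, and each knee has a private neighbor, its foot. The feet have gap $\epsilon$ and the knees have gap $\epsilon/\sqrt n$. A player who knows these gaps can observe the knees for free from the best arm, and the feet cheaply from the knees, so $B$ is about $\sqrt n/\epsilon$. But this plan takes $n/\epsilon^2$ rounds. If some foot is in fact better than all other arms by $\epsilon$, the same plan costs $n/\epsilon$. We call this configuration a *spider*.

Our first result is that spiders are the only reason for $d^*$ to be much larger than $B$. Instances may have arbitrarily many scales of gaps, yet the ratio $d^*/B$ is controlled by these subgraphs of radius two. Marinov et al. (2022a) had given a sufficient condition covering star-like graphs. Ours is necessary and sufficient, and it holds for interval graphs and all graphs of bounded degree.

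Our second result is that $d^*$ is not the closest one can get to $B$. In the example, $d^*$ is about $\sqrt K\,B$, whereas our algorithm has regret $\widetilde O(K^{1/4}B)$ on every graph, and no algorithm improves this exponent. More generally, for $1\le\rho\le K^{1/4}$, one can stay within a factor $\rho$ of $d^*$ and a factor $\sqrt K/\rho$ of $B$ at the same time. Up to logarithms, the two factors cannot both be improved.

These results do not cover every reading of the open problem. We do not describe all attainable instance-dependent bounds. One can also ask on which graphs *some* algorithm attains $\widetilde O(B)$, regardless of $d^*$. The spider number decides this for graphs with a small dominating set, and we leave the other graphs open.

Feedback graphs are a special case of interactive decision making. In that setting, Dong and Ma (2023) give asymptotically optimal algorithms, and Wagenmaker and Foster (2023) study the cost of learning the optimal allocation. The covering structure of our problem lets us find the exact worst-case exponent.

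Section 2 states the results. Section 3 presents the algorithm, Section 4 proves the lower bounds, and Section 5 treats graphs without large spiders.

## 2 Problem Setting and Main Results

Let $G$ be a known undirected graph on $V=\{1,\dots,K\}$, with $K\ge2$. Let $N(i)$ consist of $i$ and its neighbors. An *instance* is a vector $\mu\in[0,1]^K$ with a unique maximizer $i^*$. Write
$$\Delta_i=\mu_{i^*}-\mu_i,\qquad \Delta_{\min}=\min_{i\ne i^*}\Delta_i,\qquad A_\epsilon=\{i:\Delta_i\le\epsilon\}.$$
On round $t$ the player chooses $I_t$ and observes an independent $\mathcal N(\mu_i,1)$ sample for each $i\in N(I_t)$. She knows the horizon $T$, and her regret is $R_T(\mu)=\mathbb E\sum_{t\le T}\Delta_{I_t}$.

For $x\in\mathbb R^K_{\ge0}$, let $x(S)=\sum_{j\in S}x_j$. The asymptotic benchmark is
$$c^*=\min_{x\ge0}\Big\{\sum_j\Delta_jx_j:\ x(N(i))\ge\Delta_i^{-2}\ \text{ for all } i\ne i^*\Big\},\qquad B=c^*+\frac1{\Delta_{\min}}.$$
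We use the finite-time complexity of Marinov et al. (2022a) in the following normalization:
$$d(\epsilon)=\min_{x\ge0}\Big\{\sum_j\max\{\Delta_j,\epsilon\}\,x_j:\ x(N(i))\ge\epsilon^{-2}\ \text{ for all } i\in A_\epsilon\Big\},\qquad d^*=\sup_{\Delta_{\min}\le\epsilon\le1}d(\epsilon).$$
Adding the solutions at dyadic values of $\epsilon$ shows that $B=O(d^*\ln(2/\Delta_{\min}))$. Our concern is the reverse inequality. The notation $\widetilde O$ hides powers of $\ln(KT/\Delta_{\min})$.

### 2.1 Main Results

**Definition (Spider).** A *spider with $n$ legs* consists of distinct vertices $v$ (the body), $k_1,\dots,k_n$ (the knees) and $f_1,\dots,f_n$ (the feet). The body is adjacent to every knee. Each foot $f_i$ is adjacent to $k_i$ and to no other vertex of the spider. Edges between knees are unrestricted. The *spider number* $s(G)$ is the largest number of legs of a spider in $G$.

**Theorem 1.** *Every graph with spider number $s$ satisfies*
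$$\frac{\sqrt s}{3}\ \le\ \sup_\mu\frac{d^*(\mu)}{B(\mu)}\ \le\ 64s+32 .$$

**Theorem 2.** *There are universal constants $C,c>0$ such that the following hold for $1\le\rho\le K^{1/4}$.*

*(i) For every graph and every $T\ge\max\{K,3\}$, a polynomial-time algorithm guarantees, on all instances,*
$$R_T(\mu)\le C\,c^*\ln T+C\min\Big\{\rho\,d^*,\ \frac{\sqrt K}{\rho}B\Big\}\ln^5\!\Big(\frac{K\ln T}{\Delta_{\min}}\Big).$$

*(ii) For every $K\ge34$ there is a graph on which, for every $T\ge K^3$, every algorithm has an instance with $\Delta_{\min}\ge K^{-2}/8$ and*
$$R_T(\mu)\ge c\min\Big\{\rho\max\{d^*,B\},\ \frac{\sqrt K}{\rho}B\Big\}.$$

Taking $\rho=K^{1/4}$ shows that the best factor that can be guaranteed relative to $B$ is $K^{1/4}$, up to logarithms.

Two kinds of spider suffice for a qualitative statement. Let $S_n$ be the star with $n$ edges, each subdivided once. Let $Q_n$ be the clique on $n$ vertices with a pendant leaf attached to each vertex.

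**Corollary 3.**

*(i) A family of graphs satisfies $d^*=O(B)$, uniformly over its graphs and instances, if and only if there is an $n$ such that no member contains $S_n$ or $Q_n$ as an induced subgraph.*

*(ii) Regret $O(c^*\ln T)+\widetilde O((s+1)B)$ is attainable on every graph. Conversely, if $G$ has a dominating set of size $\gamma\le s/16$ and $T\ge K^3$, then every algorithm has regret $\Omega((s/\gamma)^{1/4}B)$ on some instance with $\Delta_{\min}\ge K^{-2}/8$.*

Thus, among graphs with polylogarithmic domination number, regret $\widetilde O(B)$ is attainable exactly when $s$ is polylogarithmic. This includes every graph with an arm that reveals all the others.

The spider number is often easy to bound. It is at most the maximum degree and at most the independence number. In an interval graph it is at most $2$, because the middle one of three feet would be adjacent to the path joining the other two.

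## 3 The Survey Algorithm

The algorithm eliminates arms in phases of accuracy $\epsilon=1,\frac12,\frac14,\dots$. Like the algorithms of Buccapatnam et al. (2014) and Marinov et al. (2022a), it solves a covering problem to decide what to play. The definition of $d^*$ charges $\epsilon$ for each play of a surviving arm, although its gap may be far smaller. We therefore add two steps before covering. A *survey* measures many arms to a finer accuracy, in order to find cheap ones. A *scouting* step finds a reference value close to the best mean, so that arms that look cheap really are cheap.

The algorithm works in runs $r=1,2,\dots$, each starting afresh. Run $r$ uses
$$L=L_r=\lceil C_0(r+\ln(K\ln T))\rceil,$$
where $C_0$ is a large constant. At the cost of a factor $2$ in the bound, we assume that $\rho$ is a power of two. Let $\Lambda=\{1,\frac12,\dots,\frac1\rho\}$. Then $|\Lambda|$, $1+\ln K$ and $r+1$ are all at most $L$.

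In phase $\epsilon$, a *$\lambda$-probe* of arm $j$ plays $j$ for $\lceil512L/(\lambda\epsilon)^2\rceil$ rounds and returns the sample mean $\hat\mu_i$ of each $i\in N(j)$. Such an estimate is *accurate* if its error is at most $\lambda\epsilon/16$. This fails with probability at most $2e^{-L}$.

For the current set $A$ of active arms and a positive price vector $u$, define
$$\tau(u)=\min_{z\ge0}\Big\{\sum_ju_jz_j:\ z(N(i))\ge1\ \text{ for all } i\in A\Big\}.$$
The greedy algorithm finds a set of arms that dominates $A$ and has total price at most $(1+\ln K)\tau(u)$ (Chvátal, 1979).

---

**Algorithm 1: run $r$ of Survey**

Set $A=V$. For $\epsilon=1,\frac12,\dots,2^{-r}$, as long as $|A|\ge2$:

1. **Price.** Set $p_j=\epsilon$ for $j\in A$. Eliminated arms keep their last $p_j$. Let $q=p/\epsilon$, $g=\tau(q)$ and $u=q$. If $g\le\rho^2$, go to Step 4.

2. **Scout.** From the dual of $\tau(q)$, obtain a distribution $\pi$ on $A$ with $\pi(N(j))\le q_j/g$ for all $j\in V$. Draw $2L$ arms independently from $\pi$ and $(1/\rho)$-probe each. Let $m$ be the largest estimate returned.

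3. **Survey.** Set $W_\lambda=A$ for each $\lambda\in\Lambda$. For $M=1,2,4,\dots$:
   - While some $o\in V$ and $\lambda\in\Lambda$ satisfy $|N(o)\cap W_\lambda|\ge Kq_o/(M\lambda^2)$, make a $\lambda$-probe of $o$. Remove each $j\in N(o)\cap W_\lambda$ from $W_\lambda$, and set
   $$u_j\leftarrow\min\{u_j,\ \lambda+(m-\hat\mu_j)_+/\epsilon\}.$$
   - When no such pair remains, go to Step 4 if $\tau(u)\le M$.

4. **Cover.** Greedily choose a set that dominates $A$ under the prices $u$, and $1$-probe each of its arms. Give each arm of $A$ one of the resulting estimates. Eliminate the arms whose estimate is more than $3\epsilon/8$ below the largest estimate in $A$.

---

If a run ends with one active arm, the algorithm tests that arm at confidence $1-T^{-2}$, and plays it forever if it passes. In all other cases the next run begins. This explore-then-verify scheme is standard (Karnin, 2016; Dong and Ma, 2023), and Appendix A gives the details. The main work is to bound the regret of a single phase.

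### 3.1 An Allocation of Small Total Size

Let $w_i=\max\{\Delta_i,\Delta_{\min}\}$.

**Lemma 4.** *There is an optimal solution $x$ of the program for $c^*$ such that*
$$x(N(i))\ge w_i^{-2}\ \text{ for all } i\in V,\qquad\sum_jw_jx_j=B,\qquad\sum_jx_j\le B^2.$$

*Proof.* Take any optimal solution and reset $x_{i^*}$ to $\Delta_{\min}^{-2}$. This coordinate alone satisfies the constraints of all arms in $N(i^*)$. The other constraints and the objective do not change. The first two claims follow, and the third holds because $w_j\ge\Delta_{\min}\ge1/B$. ∎

### 3.2 The Regret of One Phase

We maintain the following invariant at the start of phase $\epsilon$:
$$i^*\in A\subseteq A_\epsilon,\qquad p_j/4<\Delta_j\le p_j\quad\text{for all } j\notin A.\tag{1}$$
It holds initially. If the estimates in Step 4 are accurate, their differences have error at most $\epsilon/8$. Then $i^*$ survives, every survivor has gap at most $\epsilon/2$, and every newly eliminated arm has gap in $(\epsilon/4,\epsilon]$. So (1) is preserved.

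Put $\Gamma=\min\{\rho d^*,\sqrt KB/\rho\}$.

**Lemma 5.** *Suppose that (1) holds at the start of a phase. Except on an event of conditional probability at most $e^{-L}$, either some estimate in the phase is inaccurate or the phase has regret $O(L^3\Gamma)$.*

*Proof.* Since $|A|\ge2$, we have $\epsilon\ge\Delta_{\min}$. Define the *cost* of a $\lambda$-probe of $j$ to be $\Delta_j/(\epsilon\lambda^2)$. The regret of a probe is at most $513L/\epsilon$ times its cost.

Rescale Lemma 4 by setting $\delta_j=w_j/\epsilon$, $y=\epsilon^2x$ and $b=\epsilon B\ge1$. Then
$$y(N(i))\ge\delta_i^{-2},\qquad\sum_j\delta_jy_j=b,\qquad\sum_jy_j\le b^2.\tag{2}$$
Active arms have $\delta_i\le1$, so $y$ is feasible for $\tau$. By (1), $\Delta_j/\epsilon\le q_j\le\max\{1,4\Delta_j/\epsilon\}$. Hence
$$1\le g\le\sum_jq_jy_j\le5b^2,\qquad g\le4\epsilon\,d(\epsilon).\tag{3}$$
The last inequality comes from multiplying an optimal solution for $d(\epsilon)$ by $\epsilon^2$.

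Let
$$\kappa=K^{1/4},\qquad D=\sqrt K\,b/\rho,\qquad\Psi=\min\{\rho g,D\}.$$
We have $\rho b\le\kappa b\le D$ and $\Psi\le4\epsilon\Gamma$. It therefore suffices to bound the total cost by $O(L^2\Psi)$. By (3),
$$\min\{g,\rho^2\}\le\min\{g,\rho\sqrt g\}\le3\Psi.\tag{4}$$
If $g\le\rho^2$, only Step 4 plays any arms, and it costs at most $Lg\le3L\Psi$. Assume from now on that $g>\rho^2$. By (4), Step 2 costs at most $2L\rho^2\le6L\Psi$.

Let $\theta=\min\{1,8b/g\}$.

**Claim.** *With probability at least $1-e^{-L}$, Step 2 observes an arm $j$ with $\delta_j\le\theta$.*

If $\theta=1$, each drawn arm qualifies. Otherwise, consider an arm $a\in A$ such that all $j\in N(a)$ have $\delta_j>\theta$. These arms carry $y$-weight at least $1$, and each satisfies $q_j\le4\delta_j/\theta$. By Markov's inequality, the $\pi$-probability of drawing such an $a$ is at most
$$\sum_{j:\,\delta_j>\theta}y_j\,\pi(N(j))\le\frac1g\sum_{j:\,\delta_j>\theta}y_jq_j\le\frac{4b}{\theta g}=\frac12 .$$
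All $2L$ draws are of this kind with probability at most $4^{-L}$, which proves the claim.

Assume that this event holds and that all estimates are accurate. Then
$$-\frac1{16\rho}\le\frac{\mu_{i^*}-m}{\epsilon}\le\theta+\frac1{16\rho}.$$
Since $\lambda\ge1/\rho$, each value proposed in Step 3 satisfies
$$\frac{\Delta_j}\epsilon-\theta\ \le\ \lambda+\frac{(m-\hat\mu_j)_+}{\epsilon}\ \le\ \delta_j+2\lambda.\tag{5}$$

**Claim.** *Step 3 ends with $M\le16L\Psi$.*

Consider the moment when the inner loop ends for a given $M$. For each active arm with $\kappa\delta_j\le1$, let $\lambda_j$ be the smallest element of $\Lambda$ that is at least $\kappa\delta_j$. Thus $\lambda_j\le2\kappa\delta_j+1/\rho$. Call such an arm *missed* if it is still in $W_{\lambda_j}$.

Let $n_\lambda$ be the number of missed arms with $\lambda_j=\lambda$. By (2), each of them has $y(N(j))\ge\kappa^2/\lambda^2$. Summing over these arms, and using the stopping condition of the inner loop and (3), gives
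$$n_\lambda\frac{\kappa^2}{\lambda^2}\le\sum_oy_o\,|N(o)\cap W_\lambda|\le\frac K{M\lambda^2}\sum_oy_oq_o\le\frac{5Kb^2}{M\lambda^2}.$$
Therefore $n_\lambda\le5\kappa^2b^2/M\le5D^2/M$.

A missed arm has $u_j\le1$. Every other arm has
$$u_j\le5\kappa\delta_j+2/\rho.$$
Indeed, an eliminated arm has $u_j=q_j\le4\delta_j$. An active arm with $\kappa\delta_j>1$ has $u_j\le1<\kappa\delta_j$. For the remaining arms, apply (5) with $\lambda=\lambda_j$.

The vector $z_j=\min\{y_j,1\}$ is feasible for $\tau$, and $\sum_jz_j\le\min\{K,b^2\}\le\sqrt K\,b$. Consequently,
$$\tau(u)\le5\kappa b+\frac{2\sqrt K\,b}\rho+\sum_\lambda n_\lambda\le7D+\frac{5LD^2}M.$$
This is at most $M$ once $M\ge8LD$. Also $\tau(u)\le g$, because $u\le q$. So the final value of $M$ is at most $\min\{16LD,2g\}\le16L\Psi$, as claimed.

It remains to add up the costs, with $M$ now denoting its final value. A probe in Step 3 costs at most $q_o/\lambda^2$. This is at most $M/K$ times the number of arms it removes from $W_\lambda$. Each arm leaves each $W_\lambda$ at most once, so Step 3 costs at most $|\Lambda|M\le16L^2\Psi$.

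Finally, every price satisfies $u_j\ge1/\rho$. By (5), or by (1) if the price was never lowered,
$$\Delta_j/\epsilon\le u_j+\theta\le(1+\rho\theta)u_j.$$
Since $\tau(u)\le\min\{M,g\}$, Step 4 costs at most
$$L(1+\rho\theta)\tau(u)\le L\big(M+\rho\min\{g,8b\}\big)\le L(16L+8)\Psi.$$
This proves the lemma. ∎

Appendix A sums this bound over phases and runs to obtain Theorem 2(i).

## 4 Lower Bounds

Fix a spider with $n\ge1$ legs, let $F$ be its set of feet, and put $\epsilon=1/(8K)$. The *spider instance* gives the body mean $1/2$. The knees have gap $\epsilon/\sqrt n$, the feet have gap $\epsilon$, and all arms outside the spider have gap $1/2$.

*Proof of the lower bound in Theorem 1.* There is nothing to prove if $s=0$, so take $n=s\ge1$. The body observes the knees at no cost. Playing each knee $\epsilon^{-2}$ times observes the feet at cost $\sqrt n/\epsilon$. The outside arms observe themselves at total cost at most $2K=1/(4\epsilon)$. Adding $1/\Delta_{\min}=\sqrt n/\epsilon$ gives $B\le3\sqrt n/\epsilon$.

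On the other hand, every arm $j$ satisfies $|N(j)\cap F|\le\max\{\Delta_j,\epsilon\}/\epsilon$. Summing the constraints of $d(\epsilon)$ over the feet gives $d(\epsilon)\ge n/\epsilon$. ∎

A common neighbor of the feet gives the player a second way to observe them, which is faster but more expensive per round. The next theorem shows that either choice is wrong on some instance.

**Theorem 6.** *Suppose that $G$ contains a spider with $n\ge16$ legs whose feet have a common neighbor. Let $1\le\rho\le\sqrt n$ and $T\ge K^3$. Then every algorithm has an instance with $\Delta_{\min}\ge K^{-2}/8$ on which*
$$R_T\ge\frac{\sqrt n}{256\rho}\,B\qquad\text{or}\qquad R_T\ge\frac\rho{1280}\max\{B,d^*\}.$$

*Proof.* The common neighbor $h$ lies outside the spider, since no vertex of the spider observes two feet. Let $\mu$ be the spider instance with the gap of $h$ changed to $n\epsilon/\rho$. Observing $h$ by playing it costs at most $1/\epsilon$, so $B(\mu)\le4\sqrt n/\epsilon$.

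For $f\in F$, let $\mu^f$ be obtained from $\mu$ by raising the mean of $f$ by $2\epsilon$. In $\mu^f$, the arm $f$ is optimal and $\Delta_{\min}=\epsilon$. The body has gap $\epsilon$, the arm $h$ has gap $(n/\rho+1)\epsilon$, and together they observe $h$ and the whole spider.

For any $\eta\ge\epsilon$, playing these two arms $\eta^{-2}$ times each costs at most $(n/\rho+2)/\epsilon$ in the program for $d(\eta)$. With $\eta=\epsilon$, the same bound holds in the program for $c^*$. In either program, the remaining arms can observe themselves at total cost at most $2K$. Hence
$$\max\{B(\mu^f),d^*(\mu^f)\}\le\frac{5n}{\rho\epsilon}.\tag{6}$$

If $R_T(\mu)\ge n/(64\rho\epsilon)$, the first alternative holds. Suppose otherwise, and consider the first $t=n/(64\epsilon^2)=nK^2\le T$ rounds. Let $O_f$ be the number of observations of $f$ in these rounds. Under $\mu$, every arm satisfies
$$|N(j)\cap F|\le1+\rho\Delta_j/\epsilon.$$
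Therefore
$$\sum_{f\in F}\mathbb E_\mu O_f\le t+\frac\rho\epsilon R_T(\mu)\le\frac n{32\epsilon^2}.$$

Choose $f$ with $\mathbb E_\mu O_f\le1/(32\epsilon^2)$. Let $\mathcal E$ be the event that $f$ is played in at least $t/2$ of the first $t$ rounds. Markov's inequality gives $\mathbb P_\mu(\mathcal E)\le4/n\le1/4$.

By the chain rule, the relative entropy between the laws of these rounds under $\mu$ and $\mu^f$ is $2\epsilon^2\,\mathbb E_\mu O_f\le1/16$. Pinsker's inequality then gives $\mathbb P_{\mu^f}(\mathcal E)\le1/2$. It follows that
$$R_T(\mu^f)\ge\frac{\epsilon t}4=\frac n{256\epsilon}.$$
Together with (6), this is the second alternative. ∎

Theorem 2(ii) follows by taking $n=\lfloor K/2\rfloor-1\ge K/3$. The graph is $S_n$ with one extra vertex joined to all the feet, plus an isolated vertex if $K$ is odd.

## 5 Graphs Without Large Spiders

We first show that a subgraph of radius two that is hard to dominate contains a large spider. The proof samples vertices from a distribution that gives little mass to every neighborhood, and then removes conflicts. Alon et al. (2015, Lemma 8) used this technique to extract an independent set from a set with large domination number.

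**Lemma 7.** *Let $H$ be an induced subgraph of $G$ with a vertex $v$ at distance at most two, in $H$, from every vertex of $H$. Then there is a vector $z\in[0,1]^K$ supported on $H$ such that $z(N(i))\ge1$ for all $i\in H$ and $\sum_jz_j\le8s(G)+4$.*

*Proof.* Let $\gamma$ be the least total weight of such a vector. The upper bounds $z_j\le1$ do not affect this minimum. By linear programming duality, there is a distribution $\pi$ on $H$ with $\pi(N(j))\le1/\gamma$ for all $j\in H$.

For each $a\in H\setminus N(v)$, fix a common neighbor $k(a)\in H$ of $a$ and $v$. For $a\in H\cap N(v)$, put $k(a)=v$. Draw $a_1,\dots,a_n$ independently from $\pi$, where $n=\lfloor\gamma/4\rfloor$. Discard the index $i$ if
$$a_i\in N(v)\cup\bigcup_{l\ne i}\big(N(a_l)\cup N(k(a_l))\big).$$
Conditionally on the other draws, this has probability at most $(2n-1)/\gamma\le1/2$. So for some outcome at least $n/2$ indices remain.

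The remaining vertices $a_i$ are distinct, pairwise nonadjacent, and outside $N(v)$. Each $k(a_i)$ is adjacent to $v$ and to $a_i$, and to no other remaining $a_l$. These vertices form a spider with body $v$. Thus $s(G)\ge\frac12\lfloor\gamma/4\rfloor$, which gives $\gamma\le8s(G)+4$. ∎

The lemma lets us replace any number of very cheap arms that share an observer by an allocation of total weight $O(s+1)$. This yields a recursion between scales.

*Proof of the upper bound in Theorem 1.* Let $\sigma=8s+4$. Fix $\epsilon\in[\Delta_{\min},1]$ and put $\lambda=\epsilon/(4\sigma)$. We build a feasible solution for $d(\epsilon)$ as a sum of two parts.

The first part is the allocation $x$ of Lemma 4, restricted to the arms with $w_j>\lambda$. These arms satisfy $\max\{\Delta_j,\epsilon\}\le4\sigma w_j$, so this part costs at most $4\sigma B$. It satisfies the constraint of every $i\in A_\epsilon$ for which $N(i)$ has no arm with $w_j\le\lambda$. If $\lambda<\Delta_{\min}$, this covers all of $A_\epsilon$ and no second part is needed.

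Otherwise, the arms with $w_j\le\lambda$ are exactly those of $A_\lambda$. Let $x'$ be optimal for $d(\lambda)$. For each $o\in V$, let $H_o$ be the subgraph induced by
$$\{o\}\ \cup\bigcup_{j\in N(o)\cap A_\lambda}\big(N(j)\cap A_\epsilon\big).$$
Every vertex of $H_o$ is within distance two of $o$ in $H_o$. Let $z^o$ be the vector given by Lemma 7. The second part is
$$\frac{\lambda^2}{\epsilon^2}\sum_ox'_o\,z^o .$$

Suppose that $i\in A_\epsilon$ and $j\in N(i)\cap A_\lambda$. Then $i\in H_o$ for every $o\in N(j)$. So the second part gives $N(i)$ weight at least $\lambda^2\epsilon^{-2}x'(N(j))\ge\epsilon^{-2}$, as required.

All vertices of $H_o$ other than $o$ lie in $A_\epsilon$, and $z^o_o\le1$. Hence
$$\sum_j\max\{\Delta_j,\epsilon\}z^o_j\le\sigma\epsilon+\Delta_o\le\frac{2\sigma\epsilon}\lambda\max\{\Delta_o,\lambda\}.$$
The second part therefore costs at most $(2\sigma\lambda/\epsilon)\,d(\lambda)=d(\lambda)/2$.

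In both cases $d(\epsilon)\le4\sigma B+d^*/2$. Since $d^*\le K/\Delta_{\min}$ is finite, taking the supremum over $\epsilon$ gives $d^*\le8\sigma B=(64s+32)B$. ∎

*Proof of Corollary 3.* Both $S_n$ and $Q_{n+1}$ contain a spider with $n$ legs. Conversely, by Ramsey's theorem, a sufficiently large spider has $n$ knees that form an independent set or a clique, and so it contains an induced $S_n$ or $Q_n$. Part (i) now follows from Theorem 1.

For the upper bound in (ii), combine Theorem 1 with Theorem 2(i) at $\rho=1$. For the lower bound, some vertex of the dominating set observes $n\ge s/\gamma$ feet of a largest spider. Apply Theorem 6 to these legs with $\rho=n^{1/4}$. ∎

Neither exponent of $s$ in Theorem 1 can be improved. For the lower one, truncating the allocation of Lemma 4 at $\epsilon^{-2}$ shows that every graph satisfies
$$d(\epsilon)\le B+\epsilon\min\{K\epsilon^{-2},B^2\}\le(1+\sqrt K)B.$$
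So the ratio on $S_n$ is $\Theta(\sqrt s)$.

For the upper one, take the complete $n$-ary tree of depth $h=1+\lceil\log_2\log_2n\rceil$, with $n\ge4$. Its spider number is at most $n+1$. Make the root optimal, and give the arms at depth $l\ge1$ the gap $\epsilon_l=\eta\,n^{l-2+2^{1-l}}$, for a small $\eta>0$. Observing depth $l\ge2$ from depth $l-1$ costs $n^{l-1}\epsilon_{l-1}/\epsilon_l^2=1/\eta$, so $B\le h/\eta$. No arm observes two leaves with different parents, so $d(\epsilon_h)\ge n^{h-1}/\epsilon_h\ge n/(2\eta)$. The ratio is thus $\Omega(n/\log\log n)$.

## A Additional Proofs

### A.1 The Verification Test

Suppose that run $r$ ends with a single active arm $a$. Reset $p_a=\min_{i\ne a}p_i$, so that all $p_i$ lie in $[2^{-r},1]$. Let $\bar x$ minimize $\sum_{j\ne a}p_j\bar x_j$ subject to
$$\bar x(N(i))\ge p_i^{-2}\quad\text{for all } i\in V,\qquad0\le\bar x_j\le4^r .$$
Play each arm $j$ for $C_1\bar x_j\ln T$ rounds, rounding these numbers independently to adjacent integers so as to preserve their means. Accept $a$ if every arm was observed and the new sample means satisfy $\hat\mu_a-\hat\mu_i\ge p_i/8$ for all $i\ne a$.

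Take $C_1$ to be a large universal constant, and recall that $K\le T$. By Chernoff and Gaussian tail bounds, the following event has probability at least $1-T^{-2}$: every arm $i$ is observed at least $\frac12C_1p_i^{-2}\ln T$ times, and its sample mean has error at most $p_i/32$.

On this event, each difference $\hat\mu_a-\hat\mu_i$ has error at most $p_i/16$. A suboptimal $a$ is then rejected by its comparison with $i^*$. If the run ends with (1) intact, then $a=i^*$ and $\Delta_i>p_i/4$ for all $i\ne a$, so $a$ is accepted.

When (1) is intact, the allocation of Lemma 4 truncated at $4^r$ is feasible for this program, and its objective is at most $4c^*$. Since $\Delta_j\le p_j$, the test then has expected regret at most $4C_1c^*\ln T$.

### A.2 Proof of Theorem 2(i)

Regret is a sum of nonnegative terms, so we may let a run or test that is in progress at time $T$ continue to its end.

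Whatever the observations are, a phase makes at most $2L+K|\Lambda|+K$ probes, each of length at most $513L\sqrt K\,4^r$. So run $r$, together with its test, lasts at most $(2^rKL_r\ln T)^{O(1)}$ rounds.

Call a run *good* if all its probe estimates are accurate and the exceptional event of Lemma 5 never occurs. By a union bound over the first failure, run $r$ is bad with conditional probability at most $(2^rKL_r)^{O(1)}e^{-L_r}$. For large enough $C_0$, this probability times the bound on the length is at most $2^{-r-1}$.

The regret now splits into four parts.

1. **Bad runs and their tests.** These contribute at most $\sum_r2^{-r-1}\le1$ in expectation.

2. **Accepting a suboptimal arm.** At most $T$ tests begin by time $T$, so this has probability at most $1/T$. It contributes at most $1$.

3. **Tests that follow good runs.** Each accepts with conditional probability at least $1/2$, so their expected number is at most $2$. They contribute $O(c^*\ln T)$.

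4. **Good runs.** By Lemma 5, a good run $r$ has regret $O(L_r^4\Gamma)$. Let $r_0=\max\{1,\lceil\log_2(1/\Delta_{\min})\rceil\}$. For $r\ge r_0$, a good run leaves only $i^*$ active, so run $r$ is the last with conditional probability at least $1/2$. Good runs therefore contribute
$$O(\Gamma)\Big(\sum_{r\le r_0}L_r^4+\sum_{k\ge1}2^{-k}L_{r_0+k}^4\Big)=O(\Gamma L_{r_0}^5).$$

Since $\Gamma\ge1$ and $L_{r_0}=O(\ln(K\ln T/\Delta_{\min}))$, the four parts sum to the stated bound. The algorithm only solves linear programs of polynomial size and makes greedy choices, so it runs in polynomial time. ∎
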